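\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1.}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Inference of Utilities and Time Preference from\\ Decisions at a Single Date}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Wu and Xu showed that the utilities and the time-varying discounting scheme of an investing client can be identified from her optimal policy, when that policy is known at all dates. We prove that the policy at the initial date is usually enough. If consumption is capped and marginal utility is positive at the cap, this one observation determines the consumption utility, the terminal utility and the whole future discounting scheme. With or without a cap, we give a necessary and sufficient condition within a broad class of utilities. On a finite horizon, the exceptions are those whose inverse marginal utility, in logarithmic coordinates, is entire of exponential type. On an infinite horizon, the exceptions are the exponential polynomials. For arbitrary utilities on a finite horizon, there is at most one exception with any given tail.

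For analytic consumption utilities, the initial policy can be replaced by one realized path of wealth and consumption over an arbitrarily short time interval.
\end{abstract}

\section{Introduction}

A robo-advisor needs to learn a client's preferences early in their relationship. Yet some of these preferences concern a distant future: the weight she puts on spending in twenty years, or the value of what is left when her plan ends. It is therefore natural to ask how much of her view of the future is visible in her present decisions.

Cao, Wu and Xu \cite{CWX} describe a client by a consumption utility $U_1$, a terminal utility $U_2$ and a general discounting scheme $\beta$. Their Theorems 1 and 2 identify these objects from the optimal allocation and consumption policy, under several conditions on that policy. The policy has to be known at every date, every wealth level and every value of an auxiliary discount state. On a finite horizon, the utilities are read from the policy at the terminal date, and $\dot\beta_t$ from the policy around date $t$. An inference agent who follows this method learns the weight of a date only from decisions made at that date.

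\paragraph{Framework, results, and contributions.}
We work in the same market, but give the inference agent only a \emph{snapshot}: the allocation and consumption rules at date $0$, as functions of wealth. The conditions for identification are expressed through the \emph{profile} of $U_1$, which is its inverse marginal utility in logarithmic coordinates. The profile can itself be read from the snapshot.
\begin{enumerate}
\item Suppose that consumption is capped, as it is in the model of \cite{CWX}. If marginal utility is positive at the cap, the snapshot determines $U_1$, $U_2$ and all of $\beta$ (Theorem \ref{thm:finite}(i)). On an infinite horizon, the cap alone is enough (Theorem \ref{thm:infinite}(i)).
\item For profiles with a regular tail, capped or not, we find exactly when the snapshot identifies the client (Theorems \ref{thm:finite}(ii) and \ref{thm:infinite}(ii)). An uncapped power utility is an exception. A sum of two different power utilities is not.
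\item With no regularity assumption, at most one profile with a given tail is an exception on a finite horizon (Theorem \ref{thm:finite}(iii)).
\item For analytic $U_1$, one arbitrarily short trajectory determines the snapshot (Theorem \ref{thm:path}).
\end{enumerate}
These are uniqueness results for exact observations. We do not prove stability under noise.

\paragraph{Related literature and comparisons.}
The results touch four lines of work.

\medskip
\noindent\underline{Utility inference.} Black \cite{Black}, He and Huang \cite{HH}, and Cox, Hobson and Ob\l\'oj \cite{CHO} recover a time-dependent utility from policies given at all dates. Lemma \ref{lem:snap} and Theorem \ref{thm:finite}(iv) are versions of their arguments, and we do not claim them as new. Dybvig and Rogers \cite{DR} recover a terminal utility from one wealth path. Section \ref{sec:path} follows their idea that a single diffusion path can reveal a function. Our conclusion there also covers the discounting at dates after the observation has ended.

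\medskip
\noindent\underline{Inverse investment problems.} Monin \cite{Monin} and K\"allblad \cite{Kal} recover a terminal utility from data at an earlier date by inverting a Weierstrass transform. Angoshtari and Zariphopoulou \cite{AZ} treat general complete markets. Those problems lead to a linear integral equation with a known kernel, and so does our recovery of $U_2$ once $\beta$ is known. The difficulty here is that the kernel depends nonlinearly on the unknown function $\beta$. Two unknown functions, $\beta$ and $U_2$, must be separated using one equation.

\medskip
\noindent\underline{Identifiability in discrete models.} Rewards in inverse reinforcement learning can be identified from several environments or from structural restrictions \cite{CCS}. Exclusion restrictions give information about a scalar discount factor in dynamic discrete choice \cite{AD}. We use one environment and identify a discount function.

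\medskip
\noindent\underline{Moving sources and convolution equations.} Our proof regards $\log\beta$, up to scale and drift, as the path of a point source in the heat equation. Zhao \cite{Zhao} proves uniqueness for the orbit of a moving heat source from final-time data. Christensen and Fischer \cite{CF} prove uniqueness of monotone stopping boundaries from an equation whose kernel is close to \eqref{eq:D}. In our problem the paths need not be monotone, the initial temperature is unknown, and the source is seen only through a convolution with the profile. To undo this convolution we use Carleman's splitting of a function into two half-lines \cite{Car}. Lemma \ref{lem:mean} rests on an averaged form of the Ahlfors--Heins theorem \cite{AH}.

\section{Continuous-time Framework}

We first solve the client's problem by the martingale method and then study the inverse problem. Throughout, $C$ is a constant that may change from line to line.

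\subsection{Finite-time Horizon}

\paragraph{Market and wealth.}
The market has a bond with interest rate $r$ and a stock with $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$. The constants $r$, $\mu>r$ and $\sigma>0$ are known. (The case $\mu<r$ follows by changing the signs of $W$ and of the allocation.) Put $\kappa=(\mu-r)/\sigma$ and $Z_t=W_t+\kappa t$. The horizon $T$ and a consumption cap $M\in(0,\infty]$ are also known. The client holds the amount $\pi_t=\alpha_tX_t$ in the stock and consumes at rate $c_t$, so that
\[
dX_t=(rX_t-c_t)\,dt+\sigma\pi_t\,dZ_t .
\]
A progressively measurable plan $(\pi,c)$ is admissible if these integrals exist, $0\le c\le M$ and $X\ge0$.

\paragraph{Client's preference.}
Let $\calU_M$ be the set of nonconstant, nondecreasing, concave, continuous functions $U:[0,M]\cap\R\to[-\infty,\infty)$, finite except possibly at $0$, with the following property. For each $y>0$ the function $U(c)-yc$ has a unique maximizer $I(y)$, and $I(y)\le C(1+y^{-q})$ for some $C,q>0$. We take $U_1\in\calU_M$ and a strictly increasing $U_2\in\calU_\infty$.

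Let $\calE$ be the space of continuous real functions on $\R$ that are $O(e^{A|v|})$ for some $A$. The \emph{profile} of $U$ is
\[
f(v)=I(e^{-\kappa v}),\qquad v\in\R .
\]
It belongs to $\calE$, is nondecreasing and nonconstant, and tends to $0$ at $-\infty$. Since $-I$ is the derivative of the conjugate $\max_c\{U(c)-yc\}$, the profile determines $U$ up to an additive constant. Multiplying $U$ by $e^{\kappa d}$ replaces $f$ by $f(\cdot+d)$. Every increasing bijection $f:\R\to(0,\infty)$ in $\calE$ is the profile of a terminal utility, given by $U'=\exp(-\kappa f^{-1})$. We write $f_i$ for the profile of $U_i$.

\paragraph{Discounting scheme.}
The scheme $\beta$ is any positive Lipschitz function on $[0,T]$, normalized by $\beta_0=1$. It is encoded by the Lipschitz curve
\begin{equation}\label{eq:b}
b_t=\kappa^{-1}\big[\log\beta_t+(r-\kappa^2/2)t\big],\qquad b_0=0 .
\end{equation}
The client maximizes $\E\big[\int_0^T\beta_tU_1(c_t)\,dt+\beta_TU_2(X_T)\big]$. To avoid a separate finiteness assumption, we compare two plans by the expectation of the difference of their rewards. This is the usual criterion when the value is finite.

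Objects that belong to a second client carry a tilde. Two preferences are \emph{equivalent} if $\tilde\beta=\beta$ and $\tilde U_i=aU_i+d_i$ for $i=1,2$, with constants $a>0$ and $d_1,d_2$.

\begin{remark}
In \cite{CWX} the allocation is also bounded, but the identifiability theorems assume that this bound is never reached. We therefore omit it. The policy below corresponds to the slice $z=\beta_t$ of their policy, where $z$ is the auxiliary discount state. Unlike \cite{CWX}, we do not allow $\beta$ to vanish.
\end{remark}

\subsubsection{Preliminary Analysis}

Let $B_s$ be a centered Gaussian variable with variance $s$ and density $\Gamma_s$, and let $P_sf(v)=\E f(v+B_s)$. The operator $P_s$ is injective on $\calE$, because $e^{v^2/2s}P_sf(v)=\int e^{vz/s}f(z)\Gamma_s(z)\,dz$ is a two-sided Laplace transform. Define
\begin{equation}\label{eq:g}
g(t,v)=\int_t^Te^{-r(s-t)}P_{s-t}f_1(v+b_s)\,ds+e^{-r(T-t)}P_{T-t}f_2(v+b_T).
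\end{equation}
For $t\le t'\le T$, the semigroup property gives
\begin{equation}\label{eq:flow}
g(t,v)=\int_t^{t'}e^{-r(s-t)}P_{s-t}f_1(v+b_s)\,ds+e^{-r(t'-t)}\big[P_{t'-t}\,g(t',\cdot)\big](v).
\end{equation}
The next lemma is the classical solution of \cite{CH,KLS} in these coordinates.

\begin{lemma}\label{lem:opt}
The derivative $\partial_vg$ is continuous and positive on $[0,T)\times\R$, and $g(t,\cdot)$ maps $\R$ onto $(0,\infty)$ for $t<T$. For initial wealth $x=g(0,v)$, the unique optimal plan is
\begin{equation}\label{eq:plan}
X^*_t=g(t,v+Z_t),\qquad c^*_t=f_1(v+Z_t+b_t),\qquad \sigma\pi^*_t=\partial_vg(t,v+Z_t).
\end{equation}
\end{lemma}

\begin{proof}
For a profile $f$ we have $\partial_vP_sf(v)=s^{-1}\E[B_s(f(v+B_s)-f(v))]$. This is positive, and it is $O(s^{-1/2})$ locally uniformly in $v$. The claims about $g$ follow by dominated and monotone convergence, since $f_2(\infty)=\infty$.

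Let $Y_t=\exp(-rt-\kappa W_t-\kappa^2t/2)$. Under the measure with density $e^{rT}Y_T$, the process $Z$ is a Brownian motion, and $e^{-rt}X_t^*+\int_0^te^{-rs}c_s^*\,ds$ is a square-integrable martingale by \eqref{eq:g}. Apply It\^o's formula to each process $t\mapsto P_{s-t}f_i(v+Z_t+b_s)$ and use the stochastic Fubini theorem. The martingale has differential $e^{-rt}\sigma\pi_t^*\,dZ_t$, so $X^*$ is the wealth of the plan $(\pi^*,c^*)$.

For any admissible plan, $Y_tX_t+\int_0^tY_sc_s\,ds$ is a nonnegative local martingale. Hence $\E[\int_0^TY_tc_t\,dt+Y_TX_T]\le x$, with equality for \eqref{eq:plan}. With $y=e^{-\kappa v}$, \eqref{eq:b} gives $c_t^*=I_1(yY_t/\beta_t)$ and $X_T^*=I_2(yY_T/\beta_T)$. Therefore
\[
\beta_t\big(U_1(c_t)-U_1(c_t^*)\big)\le yY_t(c_t-c_t^*),
\]
with strict inequality unless $c_t=c^*_t$, and likewise at time $T$. Integrating proves optimality and uniqueness.
\end{proof}

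The optimal policy is thus given by
\begin{equation}\label{eq:policy}
\bar\alpha\big(t,g(t,v)\big)=\frac{\partial_vg(t,v)}{\sigma g(t,v)},\qquad \bar c\big(t,g(t,v)\big)=f_1(v+b_t).
\end{equation}
We call $(\bar\alpha(t,\cdot),\bar c(t,\cdot))$ the \emph{snapshot at date $t$}. When no date is mentioned, the date is $0$.

\begin{lemma}\label{lem:snap}
Two clients have the same snapshot at date $t<T$ if and only if, for some $d\in\R$ and all $v$,
\[
\tilde g(t,v)=g(t,v+d),\qquad \tilde f_1(v+\tilde b_t)=f_1(v+d+b_t).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:policy}, the inverse of $g(t,\cdot)$ has derivative $1/(\sigma x\bar\alpha(t,x))$. The allocations therefore agree exactly when the two inverses differ by a constant. The second identity then says that the consumption rules agree.
\end{proof}

We use three classical theorems; see \cite{Levin} and \cite[Chapter II]{Gar}.
\begin{enumerate}[(T1)]
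\item \emph{Phragm\'en--Lindel\"of.} Let a function be holomorphic in a sector of opening $\theta$, continuous up to the boundary and bounded on the boundary. If it is $O(e^{C|p|^m})$ with $m<\pi/\theta$, it is bounded. The same holds in a half-strip for every $m$.
\item \emph{Paley--Wiener.} If the Fourier transform of a function in $L^2(\R)$ extends to an entire function of exponential type, meaning one that is $O(e^{C|\xi|})$, then the function has compact support.
\item \emph{Canonical factorization.} Let $\Delta\not\equiv0$ be holomorphic in $\Re\lambda>0$, with $|\Delta|\le1$ and zeros $w_n$. Then
\[
-\log|\Delta(\lambda)|=\tau\Re\lambda+\int_\R\frac{\Re\lambda}{|\lambda-iy|^2}\,\nu(dy)+\sum_n G(\lambda,w_n),\qquad G(\lambda,w)=\log\Big|\frac{\lambda+\bar w}{\lambda-w}\Big|,
\]
where $\tau\ge0$, $\nu\ge0$, $\int(1+y^2)^{-1}\nu(dy)<\infty$ and $\sum_n\Re w_n/(1+|w_n|^2)<\infty$. If $\Delta$ is continuous up to the boundary, then $\int\big|\log|\Delta(iy)|\big|(1+y^2)^{-1}dy<\infty$.
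\end{enumerate}

For two curves $b,\tilde b$ on $[0,T]$, define
\begin{align}
Kf(v)&=\int_0^Te^{-rt}\big[P_tf(v+b_t)-P_tf(v+\tilde b_t)\big]\,dt,\label{eq:K}\\
D(p)&=\int_0^Te^{-rt+tp^2/2}\big(e^{pb_t}-e^{p\tilde b_t}\big)\,dt.\label{eq:D}
\end{align}
The operator $K$ is a convolution whose kernel has all exponential moments, so it maps $\calE$ into itself and commutes with other such convolutions. The function $D$ is entire and bounded on vertical strips. Writing $\widehat f(p)=\int_\R e^{-pv}f(v)\,dv$, we have $\widehat{Kf}=D\widehat f$ and $\widehat{P_sf}=e^{sp^2/2}\widehat f$ wherever $\widehat f$ converges absolutely.

The next lemma says that two sources whose paths separate cannot imitate a free heat flow.

\begin{lemma}\label{lem:source}
Let $b,\tilde b$ be Lipschitz with $b_0=\tilde b_0$, and let $0<s\le T$. If $|D(i\xi)|\le Ce^{-s\xi^2/2}$ for all real $\xi$, then $b=\tilde b$ on $[0,s]$.
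\end{lemma}

\begin{proof}
Put $\eta=b-\tilde b$, and let $J_t$ be the closed interval with endpoints $b_t$ and $\tilde b_t$. For $0\le t<s$ define
\begin{equation}\label{eq:w}
w(t,z)=\int_t^Te^{-ru}\big[\Gamma_{u-t}(z-b_u)-\Gamma_{u-t}(z-\tilde b_u)\big]\,du-\frac1{2\pi}\int_\R e^{-i\xi z+t\xi^2/2}D(i\xi)\,d\xi .
\end{equation}
Since $\Gamma_u\le(2\pi u)^{-1/2}$, the function $w$ is jointly continuous and $w(t,\cdot)\in L^2(\R)$.

\step1 We show that $w(t,\cdot)$ has compact support. Both terms of \eqref{eq:w} have bounded Fourier transforms, and their difference is
\begin{equation}\label{eq:E}
E_t(\xi):=\int_\R e^{i\xi z}w(t,z)\,dz=-\int_0^te^{-ru+(t-u)\xi^2/2}\big(e^{i\xi b_u}-e^{i\xi\tilde b_u}\big)\,du .
\end{equation}
The right side is entire and $O(e^{C|\xi|^2})$. Let $\ell$ bound $|b|$ and $|\tilde b|$ on $[0,t]$. Where $\Re\xi^2\le0$, we have $|E_t(\xi)|\le Ce^{\ell|\Im\xi|}$. The rest of the plane consists of four sectors of opening $\pi/4$, each with one side on the real axis, where $E_t$ is bounded. Applying (T1) to $e^{\pm i\ell\xi}E_t(\xi)$ extends the estimate to these sectors. Now (T2) applies.

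\step2 We show that $w(t,\cdot)$ is real analytic at every $z_0\notin\{b_t,\tilde b_t\}$. Let $z$ lie in a small complex disc about $z_0$. For $u$ close to $t$ we have $\Re(z-b_u)^2\ge0$, so $|\Gamma_{u-t}(z-b_u)|\le(2\pi(u-t))^{-1/2}$. For the remaining $u$ this kernel is uniformly bounded. The same holds for $\tilde b$. Hence the first term of \eqref{eq:w} is holomorphic in the disc, and the second term is entire.

By Step 1 and continuity, $w(t,\cdot)$ therefore vanishes outside the interior of $J_t$. Evaluating \eqref{eq:E} and its derivative at $\xi=0$ gives $\int w\,dz=0$ and $\int zw\,dz=-\int_0^te^{-ru}\eta_u\,du$. Thus, with $m_t=\max_z|w(t,z)|$,
\begin{equation}\label{eq:moment}
\Big|\int_0^te^{-ru}\eta_u\,du\Big|=\Big|\int_{J_t}(z-b_t)\,w(t,z)\,dz\Big|\le\tfrac12\,m_t\,\eta_t^2 .
\end{equation}

\step3 Suppose that $\eta_{t_2}\ne0$ for some $t_2<s$, and let $t_1$ be the last zero of $\eta$ before $t_2$. By \eqref{eq:moment}, $\int_0^{t_1}e^{-ru}\eta_u\,du=0$. Let $L$ be a Lipschitz constant of $\eta$ and let $t\in(t_1,t_2]$. On $(t_1,t]$ the function $\eta$ has one sign and satisfies $|\eta_u|\ge|\eta_t|-L(t-u)$. Also $t-t_1\ge|\eta_t|/L$. So the left side of \eqref{eq:moment} is at least $e^{-|r|T}\eta_t^2/(2L)$, which gives $m_t\ge e^{-|r|T}/L$. But as $t\downarrow t_1$, the interval $J_t$ shrinks to a point at which $w(t_1,\cdot)$ vanishes. Hence $m_t\to0$, a contradiction.
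\end{proof}

To divide by $D$, we need a lower bound on it. The following average bound is enough.

\begin{lemma}\label{lem:mean}
Let $b,\tilde b$ be Lipschitz with $b_0=\tilde b_0$, and suppose that they are not identical on any interval $[0,\varepsilon]$. Then, for every $a>0$,
\[
\int_\rho^{2\rho}\log\big|D(-a+i\sqrt\lambda)\big|\,d\lambda=o(\rho^2)\qquad\text{as }\rho\to\infty .
\]
\end{lemma}

\begin{proof}
For $\Re\lambda>0$ put $p=-a+i\sqrt\lambda$. Then $|\Re p|\le a+\Re\sqrt\lambda$ and $\Re p^2\le a^2+2a\Re\sqrt\lambda$. So for suitable $C$ and $\ell$, the function $\Delta(\lambda)=C^{-1}e^{-\ell\sqrt\lambda}D(p)$ satisfies $|\Delta|\le1$. By Lemma \ref{lem:source}, $\Delta\not\equiv0$, and (T3) applies. Taking $\lambda=(\xi-ia)^2$ with $\xi>a$ gives
\[
|D(-i\xi)|=|D(i\xi)|\le Ce^{\ell\xi-\tau(\xi^2-a^2)} .
\]
By Lemma \ref{lem:source} again, $\tau=0$.

For real $\lambda\to\infty$, the integral against $\nu$ is $o(\lambda)$ by dominated convergence. For the zeros we use
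\[
\int_1^2G(x,w)\,dx\le\frac{C\Re w}{1+|w|^2}.
\]
If $w$ is at distance at least $1/2$ from $[1,2]$, this follows from $G(x,w)\le2x\Re w/|x-w|^2$. For the other $w$, the left side is bounded and $\Re w/(1+|w|^2)$ is bounded away from zero. Since $G(\rho x,w)=G(x,w/\rho)$,
\[
\rho^{-2}\int_\rho^{2\rho}\sum_nG(\lambda,w_n)\,d\lambda\le C\sum_n\frac{\Re w_n}{\rho^2+|w_n|^2}\longrightarrow0 .
\]
Finally, $\log|D(p)|-\log|\Delta(\lambda)|=O(\sqrt\lambda)$.
\end{proof}

\begin{definition}
A function $f\in\calE$ has a \emph{regular tail} if $f(v)$ or $f(-v)$ agrees on some half-line $[v_0,\infty)$ with a function that is holomorphic near the half-plane $\Re v\ge v_0$ and is $O(e^{A|v|})$ on that half-plane for some $A$.

A function $f\in\calE$ is \emph{ambiguous} if $Kf=P_Th$ for some $h\in\calE$ and some distinct Lipschitz curves $b,\tilde b$ with $b_0=\tilde b_0$. In particular, the zero function is ambiguous.
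\end{definition}

\begin{proposition}\label{prop:key}
If $f$ and $f^\circ$ are ambiguous and $\varphi=f-f^\circ$ has a regular tail, then $\varphi$ extends to an entire function of exponential type.
\end{proposition}

\begin{proof}
We construct a high-frequency Laplace transform $F$ of $\varphi$ and show that it must vanish.

\step1 Let $Kf=P_Th$, and let $t_0<T$ be the largest time such that $b=\tilde b$ on $[0,t_0]$. Cancel the injective operator $e^{-rt_0}P_{t_0}$ from both sides. This gives an equation of the same form, with horizon $S=T-t_0$ and curves $b_{t_0+\cdot},\tilde b_{t_0+\cdot}$. These curves satisfy the hypothesis of Lemma \ref{lem:mean}. Do the same for $f^\circ$, and rename the two equations as $Kf=P_Sh$ and $K^\circ f^\circ=P_{S^\circ}h^\circ$. Let $D$ and $D^\circ$ be the associated functions \eqref{eq:D}. With $s=\min(S,S^\circ)$,
\begin{equation}\label{eq:KK}
KK^\circ\varphi=P_SK^\circ h-P_{S^\circ}Kh^\circ=P_s\psi\qquad\text{for some }\psi\in\calE .
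\end{equation}
We may translate all functions, and we may reflect them together with the curves. So assume that the tail of $\varphi$ extends to $\Re v\ge0$. Choose $a>1$ such that $\varphi$, $\psi$ and this extension are $O(e^{(a-1)|v|})$.

\step2 Subscripts $+$ and $-$ denote multiplication by the indicators of $[0,\infty)$ and $(-\infty,0)$. Let $F_\pm=\widehat{\varphi_\pm}$, defined for $\pm\Re p>a-1$. By Cauchy's theorem, the ray of integration in $F_+$ can be rotated to the negative imaginary axis when $\Re p$ and $\Im p$ both exceed $a-1$. The rotated integral continues $F_+$ to $\Im p>a-1$. The opposite rotation continues it to $\Im p<1-a$. The continued function is bounded on $\{\Re p\ge a\}\cup\{|\Im p|\ge a\}$. Hence
\[
F=F_++F_-
\]
is bounded on the quadrant $Q=\{\Re p\le-a,\ \Im p\ge a\}$ and holomorphic near it.

\step3 We claim that
\begin{equation}\label{eq:decay}
\big|(DD^\circ F)(-a+i\xi)\big|\le Ce^{-s\xi^2/6},\qquad\xi\ge a .
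\end{equation}
By \eqref{eq:KK},
\[
n:=KK^\circ\varphi_+-P_s\psi_+=-KK^\circ\varphi_-+P_s\psi_- .
\]
The first expression shows that $e^{-qv}n(v)$ is integrable for $q\ge a$, and the second shows this for $q\le-a$. So $\widehat n$ is entire and bounded on vertical strips. The function $R=\widehat n-DD^\circ F_+$ is therefore bounded on the half-strip $\{-2a\le\Re p\le a,\ \Im p\ge a\}$. In this half-strip,
\begin{equation}\label{eq:R}
R=-e^{sp^2/2}\widehat{\psi_+}\quad\text{on }\Re p=a,\qquad R=-DD^\circ F+e^{sp^2/2}\widehat{\psi_-}\quad\text{on }\Re p=-a .
\end{equation}
Write $p+2a=x+i\xi$ and put $\delta=s/(18a)$. Then $|e^{-\delta(p+2a)^3}|=e^{\delta(3x\xi^2-x^3)}$. By the first identity in \eqref{eq:R}, the function $R(p)e^{-\delta(p+2a)^3}$ is bounded on the side $x=3a$. It is also bounded on the side $x=0$ and on the base, so it is bounded throughout by (T1). At $x=a$ this reads $|R|\le Ce^{-s\xi^2/6}$. The second identity in \eqref{eq:R} now gives \eqref{eq:decay}.

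\step4 Suppose that $F\not\equiv0$. Map $Q$ onto a half-plane by squaring about its vertex. The last assertion of (T3) gives $\int_{2a}^\infty\big|\log|F(-a+i\xi)|\big|\,\xi^{-3}\,d\xi<\infty$. Substituting $\lambda=\xi^2$, we obtain
\[
\int_\rho^{2\rho}\log\big|F(-a+i\sqrt\lambda)\big|\,d\lambda=o(\rho^2).
\]
By Lemma \ref{lem:mean}, the same holds for $D$ and $D^\circ$, and hence for $DD^\circ F$. But by \eqref{eq:decay}, the integral for this product is at most $-s\rho^2/4+O(\rho)$. This contradiction shows that $F\equiv0$.

By conjugation, $F_++F_-$ also vanishes in the lower left quadrant. So $F_+$ and $-F_-$ join to form one bounded holomorphic function outside a square. It tends to $0$ as $p\to+\infty$. Near infinity it therefore equals $\sum_{j\ge0}c_jp^{-j-1}$, with $|c_j|\le C^{j+1}$. The entire function $\sum_jc_jv^j/j!$ is of exponential type and has the same Laplace transforms as $\varphi$ on both half-lines. It therefore equals $\varphi$ on $\R$.
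\end{proof}

\subsubsection{The Inverse Problem: Identifiability from One Date}

Call $U_1$ \emph{revealing} if, for all $\beta$ and $U_2$, every preference with the same snapshot as $(\beta,U_1,U_2)$ is equivalent to it. No tail condition is placed on the competing preference.

\begin{theorem}[Identifiability from one date]\label{thm:finite}
Let $U_1\in\calU_M$ have profile $f_1$.
\begin{enumerate}[(i)]
\item If $M<\infty$ and $U_1'(M-)>0$, then $U_1$ is revealing. The same holds, for any $M$, if $U_1'(0+)<\infty$.
\item Suppose that $f_1$ has a regular tail. Then $U_1$ is revealing if and only if $f_1$ does not extend to an entire function of exponential type. If it does so extend, then for any schemes $\beta,\tilde\beta$ there are $U_2,\tilde U_2$ such that $(\beta,U_1,U_2)$ and $(\tilde\beta,U_1,\tilde U_2)$ have the same snapshot.
\item If two utilities in $\calU_M$ have distinct profiles that agree on a half-line, at least one of them is revealing.
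\item In all cases, the snapshot determines $U_1$ up to a positive affine transform, and the snapshots at all dates $t<T$ determine the preference up to equivalence.
\end{enumerate}
\end{theorem}

\begin{remark}
For a revealing utility, the conclusion of \cite[Theorem 1]{CWX} follows from two functions of wealth alone, in place of two functions of $(t,x,z)$. The five conditions on the policy in that theorem are not assumed. For the exceptions in (ii), later observations cannot be avoided. Indeed, choose $\beta\ne\tilde\beta$ that agree on $[0,t_1]$, for any $t_1<T$. By \eqref{eq:flow} and the injectivity of $P_t$, the two clients constructed below have the same policy on all of $[0,t_1]$.
\end{remark}

\begin{proof}
We first reduce the problem to Proposition \ref{prop:key}, and then construct the exceptions.

\step1 Let two clients have the same snapshot. By Lemma \ref{lem:snap}, after multiplying $\tilde U_1$ and $\tilde U_2$ by one positive constant, we have $\tilde f_1=f_1$ and $\tilde g(0,\cdot)=g(0,\cdot)$. This proves the first assertion of (iv). Given $\tilde f_1=f_1$, the identity $\tilde g(0,\cdot)=g(0,\cdot)$ is equivalent to
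\begin{equation}\label{eq:core}
Kf_1=P_Th,\qquad h=e^{-rT}\big[\tilde f_2(\cdot+\tilde b_T)-f_2(\cdot+b_T)\big].
\end{equation}
If $b=\tilde b$, then $P_Th=0$, so $f_2=\tilde f_2$ and the preferences are equivalent. Hence a utility that is not revealing has an ambiguous profile.

\step2 Proposition \ref{prop:key} with $f^\circ=0$ proves the ``if'' part of (ii). In (i), the profile is constant on a half-line but not on $\R$. So it has a regular tail and is not analytic, and (i) follows. In (iii), the difference of the two profiles has the same two properties. By Proposition \ref{prop:key}, the profiles cannot both be ambiguous.

\step3 Let $f=f_1$ be entire with $|f(v)|\le Ce^{A|v|}$. We first show that
\begin{equation}\label{eq:L1}
\sup_{x\le0}|f(x+iy)|+\int_{-\infty}^{-1}|f'(x+iy)|\,dx\le Ce^{(A+2)|y|},\qquad y\in\R .
\end{equation}
The function $f$ is bounded on $(-\infty,1]$. Apply (T1) to $e^{\pm iAv}f(v)$ in the two left quadrants with vertex $1$. This gives $|f(x+iy)|\le Ce^{A|y|}$ for $x\le1$. By Cauchy's estimate, the same bound holds for $f'$ when $x\le0$. So $\psi(v)=e^{i(A+1)v}f'(v)$ is bounded in the quadrant $\Pi=\{x<0,\ y>0\}$. It is integrable on $\partial\Pi$, because $f$ is monotone on the real axis. For $v=x+iy\in\Pi$, Cauchy's formula gives
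\[
\psi(v)=\frac1{2\pi i}\int_{\partial\Pi}\psi(\zeta)\Big[\frac1{\zeta-v}-\frac1{\zeta-\bar v}\Big]d\zeta .
\]
The bracket has modulus $2y/(|\zeta-v||\zeta-\bar v|)$. The integral of this modulus over $x\le-1$ is at most $2\pi$ for real $\zeta$, and at most $2y$ for imaginary $\zeta$. Thus $\int_{-\infty}^{-1}|\psi(x+iy)|\,dx\le C(1+y)$. Together with conjugation, this proves \eqref{eq:L1}.

For $0\le s\le T$ put $f^{[s]}(v)=\E f(v+iB_s)$, which is real on $\R$. The mean value property and the rotation invariance of the planar Gaussian law give $P_sf^{[s]}=f$. So, for any two schemes, the function
\[
h(v)=\int_0^Te^{-rt}\big[f^{[T-t]}(v+b_t)-f^{[T-t]}(v+\tilde b_t)\big]\,dt
\]
satisfies $P_Th=Kf$, and $h,h'\in\calE$. By \eqref{eq:L1}, near $-\infty$ the functions $f^{[s]}$ are bounded and have bounded variation, uniformly in $s$. In particular, each has a limit at $-\infty$. Hence $h'$ is integrable near $-\infty$, and $h(-\infty)=0$ by dominated convergence. Define
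\begin{equation}\label{eq:construct}
\phi(v)=e^v+\int_{-\infty}^v|h'(z)|\,dz,\qquad f_2=e^{rT}\phi(\cdot-b_T),\qquad\tilde f_2=e^{rT}(\phi+h)(\cdot-\tilde b_T).
\end{equation}
Both $f_2$ and $\tilde f_2$ are increasing bijections from $\R$ to $(0,\infty)$ that lie in $\calE$. They are therefore profiles of terminal utilities, and they satisfy \eqref{eq:core}. This completes (ii).

\step4 Suppose that the snapshots agree at all dates, and normalize as in Step 1. A nonconstant monotone function has no period, so the shift in Lemma \ref{lem:snap} at date $t$ is $d=\tilde b_t-b_t$. The function $\Psi(t,v)=g(t,v-b_t)$ is thus common to both clients. By \eqref{eq:flow}, as $\delta\downarrow0$,
\[
\Psi(t,0)=\delta f_1(0)+o(\delta)+e^{-r\delta}\big[P_\delta\Psi(t+\delta,\cdot)\big](b_{t+\delta}-b_t),
\]
and the same holds with $\tilde b$ in place of $b$. Since $\partial_v\Psi$ is continuous and positive, the derivative of $P_\delta\Psi(t+\delta,\cdot)$ on $[-1,1]$ is bounded away from zero for small $\delta$. Subtracting the two identities shows that $b-\tilde b$ has right derivative zero at every $t<T$. Hence $b=\tilde b$, and Step 1 completes (iv).
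\end{proof}

\begin{example}\label{ex:sum}
Let $M=\infty$ and $U_1'(c)=\sum_{j=1}^na_jc^{-\theta_j}$, where $a_j>0$ and $0<\theta_1<\dots<\theta_n$. For $n=1$ the profile is an exponential, so $U_1$ is not revealing. For $n\ge2$ it is revealing.

To see this, note that $u=\log f_1(v)$ solves
\[
u=\frac{\kappa v+\log a_1}{\theta_1}+\frac1{\theta_1}\log\Big(1+\sum_{j\ge2}\frac{a_j}{a_1}e^{-(\theta_j-\theta_1)u}\Big).
\]
The last term and its derivative tend to $0$ uniformly as $\Re u\to\infty$. By the contraction principle there is a holomorphic solution $u=\kappa v/\theta_1+O(1)$ on a right half-plane. So $f_1$ has a regular tail. Suppose that $f_1$ were entire of exponential type. Continuing the identity $\sum_ja_jf_1^{-\theta_j}=e^{-\kappa v}$ towards a zero of $f_1$ would make the left side unbounded. So $f_1$ would have no zeros, and it would be an exponential by Hadamard's theorem. This forces $n=1$.
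\end{example}

\begin{example}
The tail condition in (ii) cannot be dropped. Let $M=\infty$ and $f_1=P_Tf_0$, where $f_0(v)=\max(v,0)$. Then $f_1''$ is a Gaussian density, so $f_1$ is not of exponential type. But $Kf_1=P_Th$ with $h=Kf_0$. This $h$ is a difference of two increasing $C^1$ functions in $\calE$ that vanish at $-\infty$. So \eqref{eq:construct} applies, and $U_1$ is not revealing.
\end{example}

\subsection{Infinite-time Horizon}

Now let $T=\infty$ and $r>0$, with no terminal utility. The scheme $\beta$ need only be positive, bounded and continuous, with $\beta_0=1$. If $f_1$ is bounded, we assume nothing further. If $f_1$ is unbounded, we require that, for some $A,\varepsilon>0$,
\begin{equation}\label{eq:int}
f_1(v)\le C(1+e^{Av}),\qquad\int_0^\infty e^{-rt+tq^2/2+qb_t}\,dt<\infty\quad\text{for }-\varepsilon\le q\le A+\varepsilon .
\end{equation}
For every $U_1$, this holds when $\beta_t=e^{-\delta t}$ with $\delta$ large.

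Define $g$ by \eqref{eq:g} without its last term, and $K$ and $D$ by \eqref{eq:K} and \eqref{eq:D}. Then $g(t,\cdot)\in\calE$ and \eqref{eq:flow} holds. The proof of Lemma \ref{lem:opt} applies, using \eqref{eq:flow} on bounded time intervals and the budget inequality $\E\int_0^\infty Y_tc_t\,dt\le x$. The only change is that the range of $g(t,\cdot)$ is $(0,\sup f_1/r)$. A richer client can afford her best consumption level forever, so we restrict the snapshot to this range. Lemma \ref{lem:snap} is unchanged. We call $U_1$ revealing if, for every admissible $\beta$, the snapshot determines $(\beta,U_1)$ up to equivalence.

\begin{lemma}\label{lem:inf}
If $D(i\xi)=0$ for all real $\xi$, then $b=\tilde b$.
\end{lemma}

\begin{proof}
Steps 1 and 2 of Lemma \ref{lem:source} use only the continuity of the curves and the integrability of $e^{-ru}$. They apply with $s=T=\infty$, the second term of \eqref{eq:w} being zero. So the continuous function $w$ vanishes outside the open region between the curves, and \eqref{eq:moment} holds. Inside that region, $\partial_tw+\frac12\partial_z^2w=0$. For $t<t'$, the maximum principle and \eqref{eq:w} give $m_t\le m_{t'}\le Ce^{-rt'}$. Letting $t'\to\infty$ gives $m_t=0$. By \eqref{eq:moment}, $b=\tilde b$.
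\end{proof}

An \emph{exponential polynomial} is a finite linear combination of functions $v^je^{pv}$, with integers $j\ge0$ and $p\in\mathbb C$.

\begin{theorem}\label{thm:infinite}
Consider the infinite-horizon problem.
\begin{enumerate}[(i)]
\item If $f_1$ is bounded, then $U_1$ is revealing. In particular, if $M<\infty$, every $U_1\in\calU_M$ is revealing.
\item If $f_1$ is unbounded and has a regular tail, then $U_1$ is revealing if and only if $f_1$ is not an exponential polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, two clients with the same snapshot can be normalized to have a common profile $f$, with $Kf=0$. The question is whether $b=\tilde b$.

\step1 Let $f$ be bounded. The function $\varphi=f(\cdot+1)-f$ is integrable with positive integral, and $K\varphi=0$. Hence $D(i\xi)\widehat\varphi(i\xi)=0$, so $D(i\xi)=0$ for small real $\xi$. Since $\beta$ and $\tilde\beta$ are bounded, $b_t$ and $\tilde b_t$ are at most $C(1+t)$. So, for small $\varepsilon>0$, the function $D$ is continuous on $0\le\Re p\le\varepsilon$ and holomorphic inside this strip. Schwarz reflection and the identity theorem give $D\equiv0$. Lemma \ref{lem:inf} proves (i).

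\step2 Let $f$ be unbounded with a regular tail, and suppose that $b\ne\tilde b$. Taking the smaller constants, we may assume that both clients satisfy \eqref{eq:int} with the same $A$ and $\varepsilon$. Then $D$ is holomorphic in the strip $-\varepsilon<\Re p<A+\varepsilon$, and $D\not\equiv0$ by Lemma \ref{lem:inf}. Translate $f$ so that its regular tail starts at $0$, and put $n=Kf_+=-Kf_-$. These two expressions show that $\widehat n$ is holomorphic in the same strip, with
\[
\widehat n=D\widehat{f_+}\quad\text{for }A<\Re p<A+\varepsilon,\qquad\widehat n=-D\widehat{f_-}\quad\text{for }-\varepsilon<\Re p<0 .
\]
Thus $\widehat{f_+}$, $\widehat n/D$ and $-\widehat{f_-}$ join to form a meromorphic function on $\mathbb C$. Rotate the ray of integration on the side of the regular tail, as in Step 2 of Proposition \ref{prop:key}. This shows that the meromorphic function is bounded outside a square. It is therefore rational, and it vanishes at infinity. Partial fractions and the uniqueness of Laplace transforms show that $f$ is an exponential polynomial.

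\step3 Conversely, let $f$ be an exponential polynomial. Its translates span a real vector space $V$ of finite dimension $N$. For any admissible scheme, $g(0,\cdot)$ is an integral of translates of $f$, so it lies in $V$. Fix an admissible curve $b$ and a sphere about $0$ in an $(N+1)$-dimensional space of smooth functions with compact support in $(0,\infty)$. For $\eta$ on this sphere, the curve $b+\eta$ is admissible, and the corresponding $g(0,\cdot)\in V$ depends continuously on $\eta$. By the Borsuk--Ulam theorem, a continuous map from an $N$-sphere to $\R^N$ takes the same value at two antipodal points. So for some $\eta\ne0$, the curves $b+\eta$ and $b-\eta$ give the same snapshot.
\end{proof}

\begin{example}
The two horizons have different exceptions. Let $M=\infty$ and $I_1(y)=\int y^{-q}\,m(dq)$, where $m$ is a nonzero finite positive measure with compact support in $(0,\infty)$. The profile is entire of exponential type, so $U_1$ is never revealing on a finite horizon. The profile is an exponential polynomial exactly when a nonzero polynomial annihilates $m$. So on an infinite horizon, $U_1$ is revealing if and only if $m$ has infinite support.
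\end{example}

\section{Inference from a Single Trajectory}\label{sec:path}

A snapshot includes decisions at wealth levels that the client does not have. We now replace it by a record of what she actually does. Let $\Omega_0$ be the event that $Z$ has unbounded variation on every time interval. This event has probability one and does not depend on the client. Optimal trajectories are defined path by path through \eqref{eq:plan}.

\begin{theorem}\label{thm:path}
On either horizon, consider two clients whose consumption utilities are real analytic on $(0,M)$, with positive first and negative second derivatives. Assume that their schemes are locally of bounded variation. Suppose that, for one $\omega\in\Omega_0$ and some $\varepsilon\in(0,T)$, their optimal wealth and consumption agree on $[0,\varepsilon]$, and that $0<c_0^*<M$. Then they have the same snapshot. In particular, if $U_1$ is revealing, their preferences are equivalent.
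\end{theorem}

\begin{proof}
Rescale each client's utilities so that $v=0$ in \eqref{eq:plan}. Shrink $\varepsilon$ so that $0<c_t^*<M$ on $[0,\varepsilon]$.

\step1 Let $u=-\kappa^{-1}\log U_1'$ and $\tilde u=-\kappa^{-1}\log\tilde U_1'$. The first-order conditions are $u(c_t^*)=Z_t+b_t$ and $\tilde u(c_t^*)=Z_t+\tilde b_t$. So the analytic function $\chi(z)=\tilde u(u^{-1}(z))-z$ satisfies
\[
\chi(Z_t+b_t)=\tilde b_t-b_t,\qquad0\le t\le\varepsilon .
\]
If $\chi'(Z_t+b_t)\ne0$ for some $t$, then $Z=\chi^{-1}(\tilde b-b)-b$ has bounded variation near $t$. This is impossible on $\Omega_0$. Hence $\chi'$ vanishes on the range of $Z+b$, which is a nondegenerate interval. Since $\chi(0)=0$, analyticity gives $\chi\equiv0$. Thus $f_1=\tilde f_1$, and $b=\tilde b$ on $[0,\varepsilon]$.

\step2 By \eqref{eq:flow}, the difference $\zeta=g-\tilde g$ satisfies $\zeta(t,\cdot)=e^{-r(\varepsilon-t)}P_{\varepsilon-t}\zeta(\varepsilon,\cdot)$. It is therefore smooth on $[0,\varepsilon)\times\R$ and entire in $v$. The wealth paths agree, so $\zeta(t,Z_t)=0$. Suppose that $\partial_v^j\zeta(t,Z_t)=0$ for all $t\in(0,\varepsilon)$. If $\partial_v^{j+1}\zeta(t,Z_t)\ne0$ for some such $t$, the implicit function theorem makes $Z$ smooth near $t$, which is again impossible. By induction, all derivatives of $\zeta(t,\cdot)$ vanish at $Z_t$. So $\zeta(t,\cdot)=0$ for $t\in(0,\varepsilon)$, and by continuity for $t=0$. Lemma \ref{lem:snap} completes the proof.
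\end{proof}

\begin{example}
Take a power utility with any finite cap, or an uncapped sum of at least two powers as in Example \ref{ex:sum}, and suppose that $c_0^*<M$. Among the clients considered in Theorem \ref{thm:path}, almost every record over $[0,\varepsilon]$ determines $U_1$, the scheme $\beta$ at all future dates and, on a finite horizon, $U_2$. This holds even if the recorded consumption never reaches the cap.
\end{example}

\end{document}
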